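# The Factor-Strength Frontier for Keeping Regressor-Only Variation under Unknown Error Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Freeman (2026) estimate a panel slope without discarding the factor variation that appears only in the regressor, under a sufficient condition on the strength of the outcome factors. We find the exact condition when the error covariance is bounded but otherwise unknown, for a scalar regressor and a known number $R$ of factors. Let $c\le\bar c$ be the strengths of the two weakest factors, with $\bar c=\infty$ if $R=1$. The frontier is
$$c\sqrt{N\wedge T}\to\infty,\qquad \bar c\,c^2\sqrt{NT}\to\infty .$$
Suppose both conditions hold, the errors are symmetric with Gaussian concentration, and the regressor satisfies non-collinearity and a spectral bound. Then a new estimator, which inflates the residual singular values, is $\sqrt{NT}$-consistent and asymptotically unbiased for every panel shape. In a benchmark design with i.i.d. Gaussian errors it uses all regressor-only variation. If either condition fails, no uniformly asymptotically unbiased estimator improves on the common correlated effects variance in that design, even if the errors are known to be Gaussian and nearly spherical. With one weak factor, detectability is therefore enough. With two equally weak factors in a square panel, the sharp loading exponent is $1/3$.

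## 1 Introduction

Consider the panel regression
$$Y=X\beta_0+G+E, \tag{1}$$
in which all arrays are $N\times T$, the slope is scalar, and the unobserved heterogeneity $G$ has rank $R$. Chen and Freeman (2026), henceforth CF, divide $X$ into a block shared with $G$, an $x$-only block and an idiosyncratic part. Write $\widetilde G$ and $\Sigma_\eta$ for the mean squares of the last two.

With homoskedastic errors, the common correlated effects factor estimator (CCEF) removes both blocks and has asymptotic variance $\sigma^2/\Sigma_\eta$. An estimator that keeps the $x$-only block can reach $\sigma^2/(\Sigma_\eta+\widetilde G)$. We ask how weak $G$ can be before this gain becomes unattainable.

Let the two smallest nonzero singular values of $G$ be at least $c\sqrt{NT}$ and $\bar c\sqrt{NT}$, where $c\le\bar c$ and $\bar c=\infty$ if $R=1$. Put
$$\nu:=\frac1{c\sqrt{N\wedge T}},\qquad B:=\frac1{\bar c\,c^2\sqrt{NT}} . \tag{2}$$
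The condition $\nu\to0$ is detectability in the sense of CF. We show that, when the dependence in the errors is weak but of unknown form, the gain survives exactly when $\nu+B\to0$.

In the following examples $N\asymp T^\kappa$, and factor $r$ has squared strength $N^{\alpha_r-1}$.

**Example 1 (The CUH condition).** The common unobserved heterogeneity (CUH) estimator of CF is shown to be normal when $c\,\epsilon_{NT}\gg\{(N\vee T)/(N\wedge T)^2\}^{1/6}$. Here $\epsilon_{NT}$ is the strength of the common directions in the regressor. Even with $\epsilon_{NT}\asymp1$, this requires $1/2<\kappa<2$, and $\alpha_R>2/3$ in a square panel.

**Example 2 (One weak factor).** If $R=1$, or if all factors but one are strong, then $\nu\to0$ implies $B\to0$. In a square panel every $\alpha_R>0$ is admissible.

**Example 3 (Two weak factors).** In general $B\to0$ reads $\alpha_{R-1}+2\alpha_R>2-1/\kappa$. Take a square panel with $0<\alpha_{R-1}=\alpha_R\le1/3$. The number of factors is known and principal components recover both factor spaces. The gain from the $x$-only block is nevertheless lost.

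**Table 1.** The value that $\alpha_R$ must exceed. A dash means that no $\alpha_R\le1$ qualifies.

| $\kappa$ | 1/2 | 2/3 | 1 | 3/2 | 2 | 3 |
|---|---|---|---|---|---|---|
| CF, with $\epsilon_{NT}\asymp1$ | – | 5/6 | 2/3 | 8/9 | – | – |
| Frontier, $\alpha_{R-1}=\alpha_R$ | 0 | 1/6 | 1/3 | 4/9 | 1/2 | 2/3 |
| Frontier, one weak factor | 0 | 0 | 0 | 1/3 | 1/2 | 2/3 |

The lower bound comes from outcome factors that appear unrelated to the regressor. Cross-sectional error correlation can hide a small rotation of one loading vector towards the $x$-only block. Serial correlation can hide a small rotation of a second factor. Together these rotations imitate a change of order $B/\sqrt{NT}$ in the coefficient on a strong $x$-only direction. The imitation is exact at every sample size (Proposition 3).

The estimator that reaches the frontier repeats three steps.

1. Remove $R$ principal components from the current residuals. Divide each remaining singular value $x$ by $1-x^2/\hat s^2$, where $\hat s$ is the smallest singular value removed.
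2. Within groups of singular directions of $X$, shrink the directions that overlap with the removed components.
3. Update the slope by instrumental variables, with the output of step 2 as instrument and the output of step 1 as residual.

The inflation in step 1 cancels the contribution of the weakest factor to the bias, whatever the error covariance. This is why the second-weakest factor appears in (2).

Our assumptions are not nested with those of CF. We need no independence or mixing, no condition on $\epsilon_{NT}$ and no commutation condition. We do need a scalar regressor, a spectral condition on it, and symmetric errors with lighter tails. The lower bound allows errors that are dependent in both dimensions and not geometrically mixing, and it does not impose the gap in covariate relevance of CF's Assumption 3. It shows how far their conclusion can be extended without such restrictions. With those restrictions the frontier may be lower.

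### Related literature

Pesaran (2006), Bai (2009) and Moon and Weidner (2015) give the distribution theory for (1) under strong factors. Beyhum and Gautier (2020) allow non-strong factors for an estimator that also removes the factor spaces of the regressors. For principal components themselves, Onatski (2012) proves inconsistency at $\alpha=0$, and Bai and Ng (2023) prove normality for $\alpha>1/2$. Choi and Yuan (2024) reach $\alpha>1/3$ for the estimated factors in square panels with two-way dependence. Their exponent $1/3$ is a sufficient condition for a different target.

The closest lower bound is that of Zhu (2019), who shows that uncertainty about the number of possibly weak factors can be very costly for inference. Armstrong, Weidner and Zeleneev (2022) construct bias-aware intervals that allow such factors, and Freeman (2026) studies the local power of intervals of this kind. Our bound also applies when the rank is known and every factor is far above the noise edge.

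Several ingredients are borrowed. The ambiguity between weak factors and error covariance goes back to the approximate factor model of Chamberlain and Rothschild (1983). Armstrong et al. (2022) build weights from the singular values of $X$, and Higgins (2021) compresses the panel onto the span of the regressors. Resolvent formulas for spiked matrices are standard (Benaych-Georges and Nadakuditi, 2012), and our inflated residual is a reduced resolvent evaluated at the weakest spike. Centring an estimated singular space at its expectation follows Koltchinskii and Xia (2016).

Section 2 defines the estimator. Sections 3 and 4 state the upper and lower bounds, which are proved in Appendices A and B.

## 2 The inflated-residual estimator

### 2.1 Notation and asymptotic regime

We condition on $X$ and $G$. The rank $R\ge1$ is fixed, and $N,T\to\infty$ at arbitrary relative rates. Put $n=N\vee T$ and $m=N\wedge T$.

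Write $s_r(H)$ for the ordinary singular values of $H$, $\|H\|$ for its operator norm and $\langle H_1,H_2\rangle=\operatorname{tr}(H_1'H_2)$. The matrix $M_C$ projects off the column span of $C$. Singular vectors have unit length, and $U,V$ are the left and right singular frames of $G$.

Fix $K\ge4R$ and put $k_j=2^jK$. Group the $m$ singular directions $(p_r,q_r)$ of $X$ so that group $0$ contains $r\le K$ and group $j\ge1$ contains $k_{j-1}<r\le k_j\wedge m$. Then
$$X=\sum_jP_jD_jQ_j',$$
where $P_j,Q_j$ are orthonormal frames and $D_j$ is diagonal.

### 2.2 The construction

Given a trial slope $b$, let $W=Y-Xb=\sum_r\hat s_r\hat u_r\hat v_r'$ be a singular value decomposition. Let $\hat U,\hat V$ collect the first $R$ vectors, and put $\hat s=\hat s_R$. The inflated residual is
$$\Phi:=\sum_{r>R}\frac{\hat s_r}{1-\hat s_r^2/\hat s^2}\,\hat u_r\hat v_r' . \tag{3}$$
With $\hat\nu=\sqrt n/\hat s$, define the ridge levels
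$$\hat\tau_{U,j}:=\frac{\sqrt{\hat\nu k_j}}{\sqrt{k_j}+N/\hat s},\qquad \hat\tau_{V,j}:=\frac{\sqrt{\hat\nu k_j}}{\sqrt{k_j}+T/\hat s}. \tag{4}$$
Let $\mathsf H(C):=(I+CC')^{-1}$. The instrument and the updated slope are
$$\hat A:=\sum_jP_j\,\mathsf H\Big(\frac{P_j'\hat U}{\hat\tau_{U,j}}\Big)D_j\,\mathsf H\Big(\frac{Q_j'\hat V}{\hat\tau_{V,j}}\Big)Q_j',\qquad b^+:=b+\frac{\langle\hat A,\Phi\rangle}{\langle\hat A,X\rangle}. \tag{5}$$
Set $b^+=b$ if a denominator vanishes.

Start from the rank-$R$ least-squares estimator $\tilde\beta$ of Bai (2009), and apply (5) $\lceil\log NT\rceil$ times. Call the result $\hat\beta$. The procedure uses no knowledge of the factor strengths or of the error covariance.

## 3 Inference above the frontier

### 3.1 Conditions and asymptotic normality

**Assumption 1 (Regressor).** For a fixed $C_X$,
$$\sum_r r^{-1/2}s_r(X)\le C_X\sqrt{NT},\qquad \sum_{r>2R}s_r(X)^2\ge NT/C_X .$$

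The second part is the non-collinearity condition of Moon and Weidner (2015). The first holds for $X=X^\circ+\eta$ if $\|\eta\|=O(\sqrt n)$ and $s_r(X^\circ)=O(\sqrt{NT}\,r^{-a})$ for some $a>1/2$. It therefore covers both finite-rank and smooth blocks, and requires no factor in $X$ to be strong.

**Assumption 2 (Errors).** The arrays $E$ and $-E$ have the same law. For a fixed $\bar\sigma$, every $f$ that is 1-Lipschitz in the Frobenius norm satisfies
$$\mathbb E\exp[\lambda\{f(E)-\mathbb Ef(E)\}]\le\exp(\bar\sigma^2\lambda^2/2),\qquad\lambda\in\mathbb R .$$

Every centred Gaussian array with $\|\operatorname{Cov}(\operatorname{vec}E)\|\le\bar\sigma^2$ qualifies. So does any linear filter, bounded in operator norm, of independent symmetric shocks with a common log-Sobolev constant (Ledoux, 2001, Chapter 5). The covariance need not be separable, stationary or sparse.

**Assumption 3 (Strength).** The rank of $G$ is $R$ and $s_R(G)\ge c\sqrt{NT}$. If $R\ge2$, then also $s_{R-1}(G)\ge\bar c\sqrt{NT}$.

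**Theorem 1 (Linear representation).** *Let Assumptions 1–3 hold with $\nu\to0$. There is a nonrandom matrix $A$, with $\|A\|_F^2\le\langle A,X\rangle$ and $\langle A,X\rangle\ge NT/(2C_X)$, such that*
$$\hat\beta-\beta_0=\frac{\langle A,E\rangle}{\langle A,X\rangle}+O_p\Big(\frac{\sqrt\nu+B}{\sqrt{NT}}\Big). \tag{6}$$
*The instrument of the last update satisfies $\|\hat A-A\|_F=O_p\{\sqrt\nu(1+B)\sqrt{NT}\}$. Both statements are uniform over the models satisfying the assumptions.*

Suppose $\nu+B\to0$ and the errors are Gaussian. The leading term in (6) is then exactly normal, so the interval
$$\hat\beta\pm z_{1-\alpha/2}\,\bar\sigma\|\hat A\|_F/\langle\hat A,X\rangle$$
has uniform asymptotic coverage of at least $1-\alpha$. It contains no allowance for bias. It does use the bound $\bar\sigma$, since we do not estimate an unrestricted covariance.

### 3.2 Efficiency

Call a design *separated* if the following hold.

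- $s_{K+1}(X)=O(\sqrt n)$ and $s_R(G)=O(\sqrt{NT})$.
- Each singular value of $P_0'U$ is either $1-o(1)$ or $O(N^{-1/2})$.
- Each singular value of $Q_0'V$ is either $1-o(1)$ or $O(T^{-1/2})$.

Thus each outcome direction either lies in the leading space of the regressor or overlaps with it no more than a random direction would.

**Proposition 1 (Oracle variance).** *Let Assumptions 1 and 3 hold with $\nu+B\to0$. If the design is separated and the errors are i.i.d. $\mathcal N(0,\sigma^2)$, then $\|A-M_UXM_V\|_F=o(\sqrt{NT})$ and*
$$\|M_UXM_V\|_F\,(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,\sigma^2).$$

By Cauchy–Schwarz, no unbiased linear estimator whose weights annihilate $U$ and $V$ has smaller variance. This includes the oracle forms of CUH and CCEF.

In square panels, symmetry and nonlinear concentration can be dropped above the exponent $1/3$.

**Proposition 2 (No inflation).** *Let $N\asymp T$ and $c^3\sqrt{NT}\to\infty$, and let Assumptions 1 and 3 hold. Suppose only that $E$ is centred and that the inequality of Assumption 2 holds for linear $f$. Replace $\Phi$ by $M_{\hat U}WM_{\hat V}$, and $\hat\nu$ by $\sqrt n/\hat s+NT/\hat s^3$. Then (6) holds with remainder $o_p\{(NT)^{-1/2}\}$. In a separated design, $\|A-M_UXM_V\|_F=o(\sqrt{NT})$.*

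## 4 The lower bound

### 4.1 An observational equivalence

Fix $\theta\in(0,1)$, which may be arbitrarily small. Let $\mathcal P_\theta$ consist of the models (1) with the given $X$, any slope, any $G$ satisfying Assumption 3, and centred Gaussian errors with
$$\|\operatorname{Cov}(\operatorname{vec}E)-\sigma^2I\|\le\theta\sigma^2 . \tag{7}$$
In this section $(NT)^{-1/2}\le c\le1$, and $\bar c\le1$ if $R\ge2$. We take $N\ge T$. Otherwise, transpose every array.

Choose unit vectors $u\perp p_1,\dots,p_K$ and $v\perp q_1,\dots,q_K$. Let $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^T$ be independent standard Gaussian vectors. The *benchmark* has slope $\beta_0$, an independent error array $E_0$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries, and
$$\frac{G_0}{4\sqrt{NT}}=\bar c\sum_{k\le R-2}p_kq_k'+\bar c\,u\Big(v+\frac{\zeta}{\sqrt T}\Big)'+c\,\frac{\xi}{\sqrt N}\,v' . \tag{8}$$
For $R=1$ only the last term is kept.

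The first term is the common block. The other two are outcome factors unrelated to the leading directions of $X$. The $x$-only and idiosyncratic mean squares are
$$\widetilde G:=\lim\frac1{NT}\sum_{(R-2)_+<r\le K}s_r(X)^2,\qquad \Sigma_\eta:=\lim\frac1{NT}\sum_{r>K}s_r(X)^2 .$$
We assume that these limits exist and that $\|X\|_F=O(\sqrt{NT})$.

**Proposition 3 (Exact imitation).** *Let $R\ge2$, $\sigma\nu\le4$ and $R-2<k\le K$. For every $|\gamma|\le2^{-12}\theta^2\sigma^4B$ there are a random matrix $G_1$ and an independent centred Gaussian array $E_1$ such that*
$$G_1+E_1\overset d=G_0+E_0+\gamma\,p_kq_k' .$$
*The covariance of $E_1$ is nonrandom and satisfies (7). With probability approaching one, $G_1$ satisfies Assumption 3.*

The dependence in $E_1$ is slight. Suppose the entries of $u,p_k$ are $O(N^{-1/2})$ and those of $v,q_k$ are $O(T^{-1/2})$. Then two errors have covariance $O(1/N)$ within a period, $O(1/T)$ within a unit, and zero otherwise. In particular, the covariances are absolutely summable.

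### 4.2 The variance bound

Let $[x]_M$ denote $x$ clipped to $[-M,M]$. Call an estimator $\check\beta$ *asymptotically unbiased on* $\mathcal P_\theta$ if
$$\lim_{M\to\infty}\limsup_{N,T}\ \sup_{P\in\mathcal P_\theta}\big|\mathbb E_P[\sqrt{NT}(\check\beta-\beta_P)]_M\big|=0 .$$
This holds for any estimator that is uniformly approximated by centred normal laws with bounded variance.

**Theorem 2 (Loss of the $x$-only block).** *Suppose $\liminf(\nu+B)>0$ and $\check\beta$ is asymptotically unbiased on $\mathcal P_\theta$. Under the benchmark, every subsequential limit law of $\sqrt{NT}(\check\beta-\beta_0)$ has second moment at least $\sigma^2/\Sigma_\eta$. The bound is read as $+\infty$ if $\Sigma_\eta=0$.*

**Corollary 1 (The frontier).** *Let Assumption 1 hold, with $s_{K+1}(X)=O(\sqrt n)$ and $\widetilde G>0$. The following are equivalent.*

1. *$\nu+B\to0$.*
2. *Some estimator is asymptotically unbiased on $\mathcal P_\theta$ and has, under the benchmark, a $\sqrt{NT}$-limit law with second moment below $\sigma^2/\Sigma_\eta$.*

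*When they hold, $\hat\beta$ is such an estimator, with limit $\mathcal N\{0,\sigma^2/(\Sigma_\eta+\widetilde G)\}$.*

No partial gain remains on the boundary itself. If $B$ converges to any positive constant, the whole $x$-only block is lost.

### 4.3 Confidence sets

When the $x$-only block has rank one, there is also a bound that needs no unbiasedness requirement. It therefore covers bias-aware intervals.

**Corollary 2 (Power and rate).** *Let $R=2$ and $\sigma\nu\le4$. Write $X=s_1(X)p_1q_1'+\eta$, and let $|h|\le2^{-12}\theta^2\sigma^4B/s_1(X)$. Suppose a confidence set has asymptotic coverage at least $1-\alpha$, uniformly on $\mathcal P_\theta$. Under the benchmark it excludes $\beta_0+h$ with probability at most*
$$\Pr\{\mathcal N(0,1)>z_{1-\alpha}-|h|\,\|\eta\|_F/\sigma\}+o(1).$$
*If $\eta=0$, every estimator errs by at least $|h|/2$ with probability at least $1/2-o(1)$ under some model in $\mathcal P_\theta$.*

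For a rank-one regressor with $s_1(X)\asymp\sqrt{NT}$, the minimax error is thus at least of order $1/(\bar c\,c^2NT)$. When $B\to\infty$, uniform $\sqrt{NT}$-consistency is impossible. Yet in the benchmark, removing the true factor spaces leaves almost all of the variation in $X$. A post-purge floor near one, in the terminology of CF, therefore does not by itself justify $\sqrt{NT}$ inference.

## 5 Conclusion

Under weak error dependence of unknown form, and within the classes studied here, the variance gain from regressor-only factors is attainable exactly when $c\sqrt{N\wedge T}$ and $\bar c\,c^2\sqrt{NT}$ both diverge. The frontier depends on the two weakest outcome factors and does not involve their strength in the regressor. Several regressors, an unknown rank and heavy-tailed errors are not covered by our results.

## Appendix A: Proofs for Section 3

Put $s=s_R(G)$ and $\bar s=s_{R-1}(G)$, with $\bar s=\infty$ if $R=1$. In this appendix $\nu=\sqrt n/s$ and $B=NT/(\bar s s^2)$. These are no larger than the quantities in (2).

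Let $d_j=\|D_j\|$. For $j\ge1$, $d_j$ is at most $s_r(X)$ for all $k_j/4<r\le k_j/2$. These ranges are disjoint, and on each of them $\sum r^{-1/2}$ is of order $\sqrt{k_j}$. Assumption 1 therefore gives
$$\|X\|_F\le\sum_jd_j\sqrt{k_j}\lesssim\sqrt{NT}. \tag{A.1}$$

We use the theorem of Wedin (1972) in the following form. If $s_R(W_1)-s_{R+1}(W_2)\ge\delta>0$, the projections onto the leading $R$ left (or right) singular vectors of $W_1$ and $W_2$ differ by at most $\|W_1-W_2\|/\delta$ in operator norm.

### A.1 An identity for the inflated residual

**Lemma A.1 (Residual identity).** *Let $W=G+Z$ with $\|Z\|\le\rho\le s/8$, and write $W=\hat U\hat S\hat V'+W_\perp$, where the first term is the leading rank-$R$ part. For $\omega\in[\hat s_R,\infty]$ put*
$$\Phi=W_\perp(I-W_\perp'W_\perp/\omega^2)^{-1},\qquad \Psi=Z(I-Z'Z/\omega^2)^{-1},$$
$$J=M_VZ'\hat U,\qquad \Delta=\omega^{-2}I-\hat S^{-2}.$$
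*There is an $R\times T$ matrix $\Lambda$ with $\|\Lambda\|\lesssim\rho/s$ such that*
$$\Phi=M_{\hat U}\big\{I-\Psi J(I+\Delta\hat U'\Psi J)^{-1}\Delta\hat U'\big\}\Psi(I+V\Lambda)M_{\hat V}. \tag{A.2}$$
*The inverse in (A.2) has norm at most $2$.*

The estimator uses $\omega=\hat s_R$, which makes the last row of $\Delta$ zero.

**Proof.** Weyl's inequality gives $\hat s_R\ge7s/8\ge7\rho$ and $\|W_\perp\|\le\rho$. Since $\hat V\hat S=W'\hat U$, we have $M_V\hat V\hat S=J$. Hence
$$\|M_{\hat V}V\|=\|M_V\hat V\|\le\rho/\hat s_R\le1/7,$$
and $V'\hat V$ has a bounded inverse.

Fix $y\perp\hat V$ and put $y_1=(I-W_\perp'W_\perp/\omega^2)^{-1}y$. Then $y_1\perp\hat V$, $Wy_1=\Phi y$ and $(I-W'W/\omega^2)y_1=y$.

Let $g=(V'\hat V)^{-1}V'y_1$ and $y_0=y_1-\hat Vg$, so that $V'y_0=0$ and $\|y_0\|\lesssim\|y\|$. Define
$$x:=Zy_0=Wy_0=\Phi y-\hat U\hat Sg .$$
Then $\Phi y=M_{\hat U}x$ and $\hat Sg=-\hat U'x$. Consequently
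$$(I-W'W/\omega^2)y_0=y-\hat V(I-\hat S^2/\omega^2)g=y-\hat V\hat S\Delta\hat U'x .$$
Multiply by $M_V$, and use $M_VW'Wy_0=M_VZ'Zy_0$. This gives
$$(I-Z'Z/\omega^2)y_0=y+V\Lambda y-J\Delta\hat U'x,\qquad \Lambda y:=-V'y-V'Z'Zy_0/\omega^2 .$$
The map $\Lambda$ is linear on the orthogonal complement of $\hat V$, where its norm is $O(\rho/s)$. Extend it by zero on the span of $\hat V$. It follows that
$$x=\Psi(I+V\Lambda)y-\Psi J\Delta\hat U'x .$$
Multiply by $\Delta\hat U'$ and solve for $\Delta\hat U'x$. This is possible because
$$\|\Delta\hat U'\Psi J\|\le\hat s_R^{-2}\cdot\tfrac{49}{48}\rho^2\le\tfrac1{48}.$$
Substituting the solution back gives (A.2). ∎

### A.2 Concentration

For an odd Lipschitz function $\varphi$, let $\varphi[Z]$ be obtained by applying $\varphi$ to the singular values of $Z$. The map $Z\mapsto\varphi[Z]$ is odd, and it has the same Lipschitz constant as $\varphi$ in the Frobenius norm. To see the latter, take symmetric matrices $S_1,S_2$ with eigenpairs $(a,x)$ and $(b,y)$. Then
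$$x'\{\varphi(S_1)-\varphi(S_2)\}y=\{\varphi(a)-\varphi(b)\}x'y,\qquad x'(S_1-S_2)y=(a-b)x'y .$$
Sum the squares over the two eigenbases, and apply the result to the symmetric dilations of the rectangular matrices.

Let $\check U(Z)$ be the projection of $U$ onto the leading $R$ left singular vectors of $G+\chi[Z]$, where $\chi(x)=[x]_{s/8}$. Wedin's theorem gives
$$\|\check U(Z_1)-\check U(Z_2)\|\le2\|Z_1-Z_2\|_F/s. \tag{A.3}$$
Put $\bar U=\mathbb E\check U(E)$, and define $\check V$ and $\bar V$ in the same way. Let $\tau_{U,j},\tau_{V,j}$ be (4) evaluated at $s$ and $\nu$. The matrix in Theorem 1 is
$$A:=\sum_jP_jH_{U,j}D_jH_{V,j}Q_j',\qquad H_{U,j}:=\mathsf H\Big(\frac{P_j'\bar U}{\tau_{U,j}}\Big),\quad H_{V,j}:=\mathsf H\Big(\frac{Q_j'\bar V}{\tau_{V,j}}\Big).$$

In the semidefinite order, each matrix $\mathsf H(C)$ lies between $M_C$ and $I$. The upper bound gives $\|A\|_F^2\le\langle A,X\rangle\le\|X\|_F^2$. The lower bound and the Eckart–Young theorem give
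$$\langle A,X\rangle\ge\sum_j\sum_{r>2R}s_r(D_j)^2\ge\frac12\sum_{r>2R}s_r(X)^2\ge\frac{NT}{2C_X}. \tag{A.4}$$
For the middle inequality, the $2R$ values omitted from group $j\ge1$ are dominated by the last $2R$ values of group $j-1$. Those are retained because $K\ge4R$. The same bounds hold for $\hat A$.

For $M\ge1$ put $\rho=M\sqrt n\,(1+\|X\|_F/\sqrt{NT})$ and $\varphi_i(x)=\rho^{-2i}([x]_\rho)^{2i+1}$. The function $\varphi_i$ is odd and $(2i+1)$-Lipschitz, and $\varphi_i[Z]=Z(Z'Z/\rho^2)^i$ when $\|Z\|\le\rho$. Write $\mathbf P_j=(P_j,U)$ and $\mathbf Q_j=(Q_j,V)$.

**Lemma A.2 (A high-probability event).** *For every $\varepsilon>0$ there is an $M$ such that, with probability at least $1-\varepsilon$, the following hold for all $i,j\ge0$.*

*(a) $\|E\|\le M\sqrt n$, $\|\mathbf P_j'E\|\le M\sqrt T$, $\|E\mathbf Q_j\|\le M\sqrt N$ and $|\langle A,E\rangle|\le M\sqrt{NT}$.*

*(b) $\|\mathbf P_j'\varphi_i[E]\mathbf Q_j\|\le M(i+1)^2\sqrt{k_j}$ and $|\langle X,\varphi_i[E]\rangle|\le M(i+1)^2\sqrt{NT}$.*

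*(c) $\|P_j'\{\check U(E)-\bar U\}\|+\|Q_j'\{\check V(E)-\bar V\}\|\le M\sqrt{k_j}/s$.*

*(d) $\sqrt{NT}\,|\tilde\beta-\beta_0|\le M\sqrt n$.*

**Proof.** Let $F(E)$ be an $a\times b$ matrix whose bilinear forms in unit vectors are centred and $L$-Lipschitz. Assumption 2 and $1/4$-nets of the two spheres give
$$\Pr(\|F\|>x)\le9^{a+b}\exp\{-x^2/(8\bar\sigma^2L^2)\}.$$
For (a), apply this to $E$, to $\langle A,E\rangle$, to $(p_1,\dots,p_m,U)'E$ and to $E(q_1,\dots,q_m,V)$.

The quantities in (b) are odd functions of $E$, so they are centred by symmetry. For large $M$, the first bound in (b) fails with probability at most $\exp\{-M^2(i+1)^2k_j/C\}$ and the second with probability at most $\exp\{-M^2(i+1)^2/C\}$, whatever $\rho$ is. The sums of these bounds vanish as $M\to\infty$. Part (c) follows in the same way from (A.3).

For (d) we use the argument behind Moon and Weidner (2015, Theorem 4.1). Let $\delta=\tilde\beta-\beta_0$, and let $\Gamma$ be the error in the least-squares estimate of $G$. It has rank at most $2R$. Put $f=\|X\delta+\Gamma\|_F$. Assumption 1 gives $\sqrt{NT}|\delta|\lesssim f$, and hence $\|\Gamma\|_F\lesssim f$. By optimality of least squares,
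$$f^2\le2\langle E,X\delta+\Gamma\rangle\lesssim f\{|\langle E,X\rangle|/\sqrt{NT}+\|E\|\}.$$
Thus $f=O_p(\sqrt n)$. ∎

### A.3 One update

Work on the event of Lemma A.2, and let constants depend on $M$. Take any trial slope $b$ with $\mu:=\sqrt{NT}|b-\beta_0|\le M\sqrt n$. Then $W=G+Z$, where $Z=E+X(\beta_0-b)$ and $\|Z\|\le\rho\le s/8$ for large $N,T$. Every bound below is deterministic on this event, so $b$ may depend on the data.

Fix a group $j$, drop its index, and put $e=\sqrt k+\mu$. We repeatedly use
$$e\lesssim\sqrt n\le\nu s,\qquad \tau_U\vee\tau_V\le\sqrt\nu,\qquad (\tau_UN)\vee(\tau_VT)\le\sqrt\nu\,es. \tag{A.5}$$

**Lemma A.3 (Noise in given directions).** *With $\Psi$ and $J$ as in Lemma A.1, and for $r\le R$,*
$$\|\mathbf P'\Psi\mathbf Q\|\lesssim e,\qquad \|\mathbf P'\Psi J\|\lesssim T+e\sqrt n,$$
$$\|\mathbf P'\Psi\hat v_r\|\lesssim e+T/\hat s_r,\qquad \|\hat u_r'\Psi\mathbf Q\|\lesssim e+N/\hat s_r,\qquad \|\hat U'\Psi\hat V\|\lesssim e+n/s .$$

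**Proof.** Since $\|Z-E\|_F\lesssim\mu$, Lemma A.2(b) and the Lipschitz property give
$$\|\mathbf P'\varphi_i[Z]\mathbf Q\|\lesssim(i+1)^2e. \tag{A.6}$$
The first claim follows from $\Psi=\sum_{i\ge0}(\rho/\omega)^{2i}\varphi_i[Z]$ and $\rho/\omega\le1/7$.

For the second claim, write $G\hat v_r/\hat s_r=Ux_1$ and $G'\hat u_r/\hat s_r=Vx_2$. The singular vector equations give $\|x_1\|,\|x_2\|\le2$ and
$$(I-ZZ'/\hat s_r^2)\hat u_r=Ux_1+ZVx_2/\hat s_r .$$
With $L=(I-Z'Z/\hat s_r^2)^{-1}$, we obtain
$$\mathbf P'\Psi Z'\hat u_r=\mathbf P'\Psi LZ'Ux_1+\mathbf P'\Psi LZ'ZVx_2/\hat s_r .$$
By Lemma A.2(a), the first term is bounded by a constant times
$$\|\mathbf P'Z\|\,\|Z'U\|\lesssim(\sqrt T+\mu)^2\lesssim T+e\sqrt n .$$
In the second term, $\Psi LZ'Z=\rho^2\sum_{i\ge1}w_i\varphi_i[Z]$ with $0\le w_i\le i\,49^{1-i}$. By (A.6), that term is $O(\rho^2e/s)=O(e\sqrt n)$. Also $\|\mathbf P'\Psi VV'Z'\hat U\|\lesssim e\sqrt n$. Together these bounds prove the second claim.

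The third claim follows from the first two and $\hat V=VV'\hat V+J\hat S^{-1}$. The fourth is the third applied to the transposed model. For the fifth, write
$$\hat U'\Psi\hat V=\hat U'UU'\Psi\hat V+\hat U'M_U\Psi\hat V,$$
and use the third claim and $\|M_U\hat U\|\lesssim\rho/s$. ∎

Let $\hat H_U,\hat H_V$ be the two ridge matrices of the group in (5).

**Lemma A.4 (Ridge weights).** *We have $\|\hat U'P\hat H_U\|\lesssim\tau_U$ and $\|\hat H_U-H_U\|\lesssim\sqrt\nu\,e/\sqrt k$. The same bounds hold on the time side.*

**Proof.** For every $C$, $\|\mathsf H(C)C\|\le1/2$. Since $\hat\tau_U/\tau_U=1+O(\nu)$, the first claim follows.

For the second, use the identity
$$\mathsf H(C_1)-\mathsf H(C_2)=\mathsf H(C_1)(C_2C_2'-C_1C_1')\mathsf H(C_2).$$
It gives $\|\mathsf H(C_1)-\mathsf H(C_2)\|\le\|C_1-C_2\|$ and, for invertible $O$,
$$\|\mathsf H(C)-\mathsf H(CO)\|\le\|OO'-I\|\,\|O^{-1}\| .$$
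As $\check U(Z)=\hat U\hat U'U$, we have $P'\hat U/\hat\tau_U=\{P'\check U(Z)/\tau_U\}O$ with $O=(\hat U'U)^{-1}\tau_U/\hat\tau_U$. This matrix satisfies $\|OO'-I\|\lesssim\nu$. By Lemma A.2(c) and (A.3),
$$\frac{\|P'\{\check U(Z)-\bar U\}\|}{\tau_U}\lesssim\frac es\cdot\frac{\sqrt k+N/s}{\sqrt{\nu k}}\lesssim\frac{\sqrt\nu\,e}{\sqrt k}.$$
The two inequalities for $\mathsf H$ complete the proof. ∎

**Lemma A.5 (One update).** *Uniformly over $\mu\le M\sqrt n$,*
$$\sqrt{NT}\,\Big|b^+-\beta_0-\frac{\langle A,E\rangle}{\langle A,X\rangle}\Big|\lesssim\sqrt\nu(1+\mu)+B,\qquad \frac{\|\hat A-A\|_F}{\sqrt{NT}}\lesssim\sqrt\nu(1+\mu).$$

**Proof.** *Step 1 (from $\Phi$ to $\Psi$).* Put $\tilde P=M_{\hat U}P\hat H_U$ and $\tilde Q=M_{\hat V}Q\hat H_V$. By Lemma A.4,
$$\tilde P=P\hat H_U-\hat UC_U,\qquad \tilde Q=Q\hat H_V-\hat VC_V,\qquad \|C_U\|\lesssim\tau_U,\quad\|C_V\|\lesssim\tau_V .$$
The group contributes $\langle D,\tilde P'\Phi\tilde Q\rangle$ to $\langle\hat A,\Phi\rangle$. By (A.2),
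$$\tilde P'\Phi\tilde Q-\hat H_UP'\Psi Q\hat H_V=F_1+F_2-F_3,$$
where
$$F_1=\tilde P'\Psi\tilde Q-\hat H_UP'\Psi Q\hat H_V,\qquad F_2=\tilde P'\Psi V\Lambda\tilde Q,$$
$$F_3=\tilde P'\Psi J\,(I+\Delta\hat U'\Psi J)^{-1}\,\Delta\hat U'\Psi(I+V\Lambda)\tilde Q .$$
Each of these has rank at most $2R$. Lemma A.3 and (A.5) give
$$\|F_1\|\lesssim\tau_U(e+N/s)+\tau_V(e+T/s)+\tau_U\tau_V(e+n/s)\lesssim\sqrt\nu\,e,$$
$$\|F_2\|\lesssim\nu\{e+\tau_U(e+N/s)\}\lesssim\nu e .$$

For $F_3$, first note that $\|\Psi J\|\lesssim N+T$. Hence
$$\|\tilde P'\Psi J\|\lesssim T+e\sqrt n+\tau_U(N+T)\lesssim T+\sqrt\nu\,es .$$
Next, row $R$ of $\Delta$ is zero. For $r<R$ we have $|\Delta_{rr}|\lesssim s^{-2}$ and $\hat s_r\gtrsim\bar s$. Lemma A.3 therefore gives
$$\|\Delta\hat U'\Psi(I+V\Lambda)\tilde Q\|\lesssim\frac{e+N/\bar s+\tau_V(e+n/s)}{s^2}\lesssim\frac{e+N/\bar s+\tau_VN/s}{s^2}.$$
Multiplying the last two displays and using (A.5),
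$$\|F_3\|\lesssim\frac{Te}{s^2}+\frac{NT}{\bar ss^2}+\frac{\tau_VTN}{s^3}+\sqrt\nu\,e\,\frac{e+N/s}{s}\lesssim\sqrt\nu\,e+B .$$
Now use $|\langle D,F\rangle|\le\|D\|\operatorname{rank}(F)\|F\|$ and $e\le\sqrt k(1+\mu)$, and sum over the groups with (A.1). The result is
$$|\langle\hat A,\Phi-\Psi\rangle|\lesssim\sqrt{NT}\{\sqrt\nu(1+\mu)+B\}.$$

*Step 2 (from $\Psi$ to $Z$).* In group $j$, the matrix $\hat A-X$ has rank at most $2R$ and norm at most $2d_j$. By (A.6), (A.1) and the second bound in Lemma A.2(b),
$$|\langle\hat A,\varphi_i[Z]\rangle|\le|\langle\hat A-X,\varphi_i[Z]\rangle|+|\langle X,\varphi_i[Z]\rangle|\lesssim(i+1)^2\sqrt{NT}(1+\mu).$$
Summing over $i\ge1$ with weights $(\rho/\hat s)^{2i}$ gives
$$|\langle\hat A,\Psi-Z\rangle|\lesssim\nu^2\sqrt{NT}(1+\mu).$$

*Step 3 (from $\hat A$ to $A$).* In group $j$, the matrix $\hat A-A$ has rank at most $4R$. By Lemma A.4 its norm is $O\{d_j\sqrt\nu(1+\mu)\}$. Since $\|P_j'EQ_j\|\lesssim\sqrt{k_j}$, (A.1) gives
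$$\|\hat A-A\|_F+|\langle\hat A-A,E\rangle|\lesssim\sqrt{NT}\sqrt\nu(1+\mu).$$

Finally, the definition of $Z$ and (5) give
$$b^+-\beta_0=\frac{\langle\hat A,E\rangle+\langle\hat A,\Phi-Z\rangle}{\langle\hat A,X\rangle}.$$
The three steps, (A.4) and $|\langle A,E\rangle|\le M\sqrt{NT}$ prove the lemma. ∎

### A.4 Proofs of Theorem 1 and Propositions 1 and 2

**Proof of Theorem 1.** Let $\mu_l$ be the value of $\mu$ after $l$ updates. On the event of Lemma A.2, $\mu_0\le M\sqrt n$. For large $N,T$, Lemma A.5 gives
$$\mu_{l+1}\le C(1+B)+\mu_l/4\qquad\text{whenever }\mu_l\le M\sqrt n .$$
Since $B\le NT/s^3\le\nu^3\sqrt n$, all iterates stay in this range. Before the last update we therefore have $\mu\lesssim1+B$.

One more application of Lemma A.5 gives (6) and the bound on $\hat A-A$. The properties of $A$ were shown in Section A.2. All constants depend only on $\varepsilon,R,K,C_X$ and $\bar\sigma$, which gives uniformity. ∎

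**Proof of Proposition 1.** The law of $E$ is invariant under left multiplication by orthogonal matrices that fix $U$. Hence $\bar U=U\Gamma$ for some $R\times R$ matrix $\Gamma$. Wedin's theorem gives $\|\Gamma-I\|\lesssim\mathbb E\|E\|/s\to0$. By the inequalities in the proof of Lemma A.4,
$$H_{U,0}=\mathsf H(P_0'U/\tau_{U,0})+o(1).$$
We have $\tau_{U,0}\to0$. Moreover, $s=O(\sqrt{NT})$ gives
$$N\tau_{U,0}^2\gtrsim\min\{\nu N,\ \nu s^2/N\}\gtrsim\min\{\sqrt N,\ 1/\nu\}\to\infty .$$
By separation, every singular value $x$ of $P_0'U$ thus satisfies
$$x^2/(x^2+\tau_{U,0}^2)=x^2+o(1),\qquad x\sqrt{1-x^2}=o(1).$$
The first relation gives $H_{U,0}=P_0'M_UP_0+o(1)$. The second then gives $P_0H_{U,0}=M_UP_0+o(1)$. The time side is the same. So group $0$ of $A$ equals $M_UP_0D_0Q_0'M_V$ up to $o(\sqrt{NT})$ in the Frobenius norm.

Put $\eta=X-P_0D_0Q_0'$, so that $\|\eta\|=O(\sqrt n)$. There are $O(\log m)$ remaining groups, and in each $A-X$ has rank at most $2R$. Their sum therefore differs from $\eta$ by $O(\sqrt{n\log m})=o(\sqrt{NT})$. Also $\|\eta-M_U\eta M_V\|_F=O(\sqrt n)$. This proves the first claim. The second follows from (6), since $\langle A,E\rangle$ is normal. ∎

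**Proof of Proposition 2.** Redefine $\nu=\sqrt n/s+NT/s^3$, which tends to zero, and take $\bar U=U$ and $\bar V=V$. The inequalities (A.5) remain valid. Apply Lemma A.1 with $\omega=\infty$, so that $\Psi=Z$.

In Lemma A.2 we need only parts (a) and (d), and part (b) with $E$ in place of $\varphi_i[E]$. These use only linear functions of $E$. The second bound of Lemma A.3 is now immediate from $\|\Psi J\|\lesssim n\asymp T$, and the other bounds follow as before.

For Lemma A.4, write $\hat U=UO+Z\hat V\hat S^{-1}$ with $O=U'G\hat V\hat S^{-1}$. Then $\|OO'-I\|\lesssim\nu$, and
$$\frac{\|P'Z\hat V\|}{s\,\tau_U}\lesssim\frac{(e+n/s)(\sqrt k+n/s)}{s\sqrt{\nu k}}\lesssim\frac{\sqrt\nu\,e}{\sqrt k},$$
because $n^2/s^3\lesssim\nu$. So that lemma still holds.

In Lemma A.5 the last row of $\Delta$ is no longer zero. This replaces $B$ by $NT/s^3\le\nu$. Step 2 is not needed. The proofs of Theorem 1 and of the first claim of Proposition 1, now with $\Gamma=I$, apply without further change. ∎

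## Appendix B: Proofs for Section 4

Here $s=c\sqrt{NT}$, $\bar s=\bar c\sqrt{NT}$ and $N\ge T$. Write (8) as
$$G_0=G_c+a_0uv'+a_1u\zeta'+a_2\xi v',$$
where $G_c$ is the common block and
$$a_0=4\bar s,\qquad a_1=4\bar s/\sqrt T,\qquad a_2=4s/\sqrt N=4/\nu .$$
For $R=1$ set $a_0=a_1=0$. Under the benchmark, $Y$ is Gaussian with mean $Y_0=X\beta_0+G_c+a_0uv'$ and covariance
$$\mathcal C=\sigma^2I+a_1^2\,I_T\otimes uu'+a_2^2\,vv'\otimes I_N\succeq\sigma^2I .$$

### B.1 Two families of alternatives

Fix $k$ with $(R-2)_+<k\le K$, and write $p=p_k$ and $q=q_k$. For
$$|\delta_i|\le\bar\delta_i:=\frac{\theta\sigma^2}{4(\sigma^2+a_i^2)},\qquad i=1,2,$$
put $\tilde u=u+\delta_1p$ and $\tilde v=v+\delta_2q$. Let $E(\delta_1,\delta_2)$ be centred Gaussian and independent of $(\xi,\zeta)$, with covariance
$$\sigma^2I-a_1^2\,I_T\otimes(\tilde u\tilde u'-uu')-a_2^2\,(\tilde v\tilde v'-vv')\otimes I_N .$$
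We have $\|\tilde u\tilde u'-uu'\|\le2|\delta_1|$ and $\|\tilde v\tilde v'-vv'\|\le2|\delta_2|$. This covariance therefore satisfies (7) and is positive definite. Define
$$G_1=G_c+a_0(uv'-\delta_1\delta_2\,pq')+a_1\tilde u\zeta'+a_2\xi\tilde v',$$
$$G_2=G_c+u(a_0v+a_1\zeta)'+(a_2\xi+\gamma p)\tilde v' .$$

**Lemma B.1 (Equivalence).** *For every $\gamma\in\mathbb R$,*
$$G_1+E(\delta_1,\delta_2)\overset d=G_0+E_0-a_0\delta_1\delta_2\,pq',\qquad G_2+E(0,\delta_2)\overset d=G_0+E_0+\gamma\,p\tilde v' .$$
*With probability approaching one, $G_0$, $G_1$ and $G_2$ satisfy Assumption 3 for all these parameter values. The same is true of $G_0+\gamma p_lq_l'$ for $l\le R-2$ and $|\gamma|\le1$.*

**Proof.** In each identity both sides are Gaussian, with the same mean and with covariance $\mathcal C$.

All the matrices have rank at most $R$. For $G_1$ this follows from
$$G_1-G_c=\tilde u\Big\{a_1\zeta+\frac{a_0}2(v-\delta_2q)\Big\}'+\Big\{a_2\xi+\frac{a_0}2(u-\delta_1p)\Big\}\tilde v' .$$

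It remains to bound the singular values from below. For $R\ge2$, write $G_0=LSF'$ with
$$L=(p_1,\dots,p_{R-2},u,\xi/\sqrt N),\qquad F=(q_1,\dots,q_{R-2},v,\zeta/\sqrt T),$$
$$S=4\operatorname{diag}\left\{\bar sI_{R-2},\begin{pmatrix}\bar s&\bar s\\ s&0\end{pmatrix}\right\}.$$
Both $L'L$ and $F'F$ converge to $I$ in probability. The largest singular value of the $2\times2$ block lies between $\bar s$ and $\sqrt3\,\bar s$, and the product of its singular values is $s\bar s$. Hence $s_{R-1}(S)\ge3\bar s$ and $s_R(S)\ge2s$. These inequalities persist if one of the first $R-2$ diagonal entries changes by at most $1\le\bar s$. This proves the claims for $G_0$ and $G_0+\gamma p_lq_l'$.

Finally, $M_pG_1M_q=M_pG_2M_q=M_pG_0M_q$. This matrix has the same factorisation, with $M_p\xi$ and $M_q\zeta$ in place of $\xi$ and $\zeta$. Projection cannot increase singular values, so the bounds carry over to $G_1$ and $G_2$. For $R=1$ the same argument applies with $L=\xi/\sqrt N$, $F=v$ and $S=4s$. ∎

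**Proof of Proposition 3.** Since $\sigma\nu\le4$ and $N\ge T$, we have $a_1\ge a_2\ge\sigma$. Hence
$$a_0\bar\delta_1\bar\delta_2\ge\frac{a_0\theta^2\sigma^4}{64\,a_1^2a_2^2}=2^{-12}\theta^2\sigma^4B .$$
Choose $\delta_1,\delta_2$ with $-a_0\delta_1\delta_2=\gamma$, and apply Lemma B.1. ∎

### B.2 Proof of Theorem 2

The proof is an asymptotic Cramér–Rao argument in the style of Le Cam. Take a subsequence along which $\mathcal T=\sqrt{NT}(\check\beta-\beta_0)$ converges in law under the benchmark to some $\mathcal T_\infty$. We may assume $\mathbb E\mathcal T_\infty^2<\infty$, and we pass to further subsequences freely.

*Step 1 (nuisance directions).* Call a sequence of matrices $H$ with bounded Frobenius norm a *nuisance direction* if the following holds for all $\gamma$ in a fixed neighbourhood of zero. The law $\mathcal N(Y_0+\gamma H,\mathcal C)$ is a mixture of models with slope $\beta_0$, and these models belong to $\mathcal P_\theta$ with probability approaching one.

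By Lemma B.1, $p_kq_k'$ is a nuisance direction for $k\le R-2$. For the other $k\le K$, we may assume that one of two cases holds.

- If $\nu\to0$, then $R\ge2$ and $\liminf B>0$. By Proposition 3, $p_kq_k'$ is a nuisance direction.
- If $\nu$ is bounded away from zero, then $a_2$ is bounded and $\bar\delta_2$ exceeds a fixed $\delta>0$. By the second identity of Lemma B.1, both $p_kv'$ and $p_k(v+\delta q_k)'$ are nuisance directions. Their difference is $\delta\,p_kq_k'$.

Put $X_K=\sum_{k\le K}s_k(X)p_kq_k'$. In either case $X_K/\sqrt{NT}$ is a linear combination, with bounded coefficients, of finitely many nuisance directions.

*Step 2 (covariances with the scores).* For a matrix $H$ put
$$\ell(H)=\operatorname{vec}(H)'\mathcal C^{-1}\operatorname{vec}(Y-Y_0).$$
Under the benchmark this is centred Gaussian, with variance at most $\|H\|_F^2/\sigma^2$. Pass to a subsequence along which the coefficients of Step 1 converge, and along which $\mathcal T$ converges jointly with $\ell(X/\sqrt{NT})$ and the scores of the nuisance directions. Denote the limiting scores by $\ell_\infty$.

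The likelihood ratio of $\mathcal N(Y_0+\gamma H,\mathcal C)$ to the benchmark is $\exp\{\gamma\ell(H)-\gamma^2\operatorname{Var}\ell(H)/2\}$, which is bounded in $L^2$. Asymptotic unbiasedness extends to the mixtures of Step 1, because the clipped statistic is bounded. Let $N,T\to\infty$ and then $M\to\infty$. For each of these nuisance directions we obtain
$$\mathbb E[\mathcal T_\infty e^{\gamma\ell_\infty(H)}]=0\qquad\text{for all small }\gamma .$$
Differentiation at zero gives $\mathbb E[\mathcal T_\infty\ell_\infty(H)]=0$.

For $H=X/\sqrt{NT}$, the shifted law is the benchmark with slope $\beta_0+\gamma/\sqrt{NT}$. The same argument gives $\mathbb E[(\mathcal T_\infty-\gamma)e^{\gamma\ell_\infty(H)}]=0$, and so $\mathbb E[\mathcal T_\infty\ell_\infty(H)]=1$.

*Step 3 (the bound).* By linearity, $\mathcal T_\infty$ has covariance one with the limit of $\ell\{(X-X_K)/\sqrt{NT}\}$. That limit has variance at most $\Sigma_\eta/\sigma^2$. Cauchy–Schwarz gives
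$$1\le\mathbb E\mathcal T_\infty^2\cdot\Sigma_\eta/\sigma^2 .$$
This is the claim if $\Sigma_\eta>0$. If $\Sigma_\eta=0$, it contradicts $\mathbb E\mathcal T_\infty^2<\infty$. ∎

### B.3 Proofs of the corollaries

**Proof of Corollary 1.** If statement 1 fails, apply Theorem 2 along a subsequence on which $\nu+B$ is bounded away from zero. This rules out statement 2.

Suppose statement 1 holds. Every model in $\mathcal P_\theta$ satisfies Assumption 2 with $\bar\sigma^2=2\sigma^2$. The leading term in (6) is symmetric, and the scaled remainder is uniformly $o_p(1)$. Hence $\hat\beta$ is asymptotically unbiased on $\mathcal P_\theta$.

In the benchmark, $\|P_0'\xi\|$ and $\|Q_0'\zeta\|$ are $O_p(1)$. So, for each $\varepsilon>0$, the design is separated on an event of probability at least $1-\varepsilon$. Moreover,
$$\|M_UXM_V\|_F^2/(NT)\to_p\Sigma_\eta+\widetilde G .$$
Proposition 1, applied conditionally on $(\xi,\zeta)$, gives the stated limit. ∎

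**Proof of Corollary 2.** Apply Proposition 3 with $k=1$ and $\gamma=-h\,s_1(X)$, and take the slope to be $\beta_0+h$. The resulting law of $Y$ is $\mathcal N(Y_0+h\eta,\mathcal C)$. Under this law, the confidence set excludes $\beta_0+h$ with probability at most $\alpha+o(1)$.

The Mahalanobis distance between this law and the benchmark is at most $|h|\,\|\eta\|_F/\sigma$. The Neyman–Pearson lemma gives the first claim.

If $\eta=0$, the two laws coincide while their slopes differ by $|h|$. No estimate can be at distance less than $|h|/2$ from both slopes, which gives the second claim. ∎
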